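# On scenario covers of parametric convex polyhedral sets and triangulations of arrangements of polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $k$ linear inequalities in $\mathbb R^d$, with $d\ge2$ fixed, whose rows vary independently in polytopes having $n$ vertices in total. The points feasible for some choice of the rows form the complement of a union of $k$ convex polyhedra. We prove that $O(k^d+k^{\lceil d/2\rceil-1}n^{\lfloor d/2\rfloor}L)$ choices suffice to obtain all these points, where $L=1$ for even $d$ and $L=1+\ln(n/k)$ for odd $d$. The underlying construction also triangulates every arrangement of $k$ convex polyhedra with $n$ facets in general position, inside a bounding simplex, by $O(k^{\lceil d/2\rceil}n^{\lfloor d/2\rfloor}L)$ simplices. For $k\ge2d$ and $n\ge4k$, the second bound is worst-case optimal up to the factor $L$ in every dimension, and so is the first for $d\le5$. The exponent of $n$ is optimal in both bounds for every $d$. We apply the results to permanent separation and to multiobjective linear programming.

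*Keywords:* convex polyhedra, parameters, scenario, convex decomposition, triangulation, separating hyperplane

*MSC 2020:* 90C31, 52C45, 52B05, 68U05

## 1. Introduction

A linear system with uncertain coefficients is often replaced by a finite list of its realizations, called scenarios. The replacement is exact for questions of separation if the polyhedra in the list have the same union as all admissible polyhedra. Hladík [10, Proposition 4] showed that when one row varies in a polytope, the vertices of that polytope give such a list. He used this to decide whether a permanent separating hyperplane exists. For $k$ independent rows with $m$ vertices each, the same argument gives $m^k$ scenarios. We ask how many are really needed.

Geometrically, the task is to cover the complement of a union of $k$ convex polyhedra, with $n$ facets in total, by few convex sets. This complement is also the free space among convex obstacles. For qualitative results on such sets see Lawrence and Soltan [15] and Keller and Perles [13].

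The number of faces involved is known to be small. The whole arrangement of the polyhedra has complexity $O(k^{\lceil d/2\rceil}n^{\lfloor d/2\rfloor})$, which is tight (Aronov et al. [2]). In $\mathbb R^3$ their union has complexity $O(k^3+nk\log k)$ (Aronov, Sharir and Tagansky [4]). Few faces do not imply few convex pieces, however: Chazelle [7] found polyhedra in $\mathbb R^3$ with $n$ faces that need $\Omega(n^2)$ pieces.

Accordingly, the bounds for the general decomposition methods in $\mathbb R^3$ contain a term at least quadratic in $n$; see [7], Aronov and Sharir [3], and Agarwal, Ezra and Sharir [1]. In $\mathbb R^d$, $d\ge3$, the bound of Paterson and Yao [16] for non-crossing facets is $O(n^{d-1})$. Near-linear and linear bounds are known for the region between two convex polyhedra in $\mathbb R^3$ (Bern [6], Chazelle and Shouraboura [8]). We know of no earlier decomposition that has the exponent $\lfloor d/2\rfloor$ and depends polynomially on $k$.

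Put
$$\Phi\equiv k^{\lceil d/2\rceil}n^{\lfloor d/2\rfloor}L,\qquad L\equiv\begin{cases}1,& d\text{ even},\\ 1+\ln(n/k),& d\text{ odd}.\end{cases}$$
We prove the following.

- An arrangement of $k$ convex polyhedra in general position has, inside a bounding simplex, a triangulation with $O(\Phi)$ simplices (Theorem 4). This matches the worst-case complexity of the arrangement itself, up to the factor $L$.
- Without any assumption of general position, $O(k^d+\Phi/k)$ scenarios suffice (Theorem 6). In $\mathbb R^3$ this is $O(k^3+nk(1+\ln(n/k)))$.
- For $k\ge d$ and $n\ge4k$, the last bound is optimal if $d=2,4$ and optimal up to $L$ if $d=3,5$ (Theorem 7). For $d\ge6$ its exponent of $n$ is optimal, but we do not determine the accompanying power of $k$.

Throughout, $d\ge2$ is fixed, and the constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ depend only on $d$. We write $\operatorname{cl}$, $\operatorname{int}$ and $\operatorname{conv}$ for closure, interior and convex hull, $[x,y]$ for a segment, and $e_j$ for the $j$th unit vector.

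## 2. Basic definitions and theorems

We identify a row $(\lambda,\nu)\in\mathbb R^{d+1}$ with the affine function $x\mapsto\lambda^Tx-\nu$. For $i=1,\dots,k$, let $\mathcal Z_i\subset\mathbb R^{d+1}$ be a non-empty convex polytope with vertex set $F_i$. Put $n_i\equiv|F_i|$ and $n\equiv\sum_{i=1}^k n_i$. A row known exactly has $n_i=1$. Elements of different sets $F_i$ are regarded as distinct.

**Definition 1.** A *scenario* is an element $z=(z_1,\dots,z_k)$ of $\mathcal Z\equiv\mathcal Z_1\times\dots\times\mathcal Z_k$. It is a *vertex scenario* if $z_i\in F_i$ for all $i$. Put
$$\mathcal M(z)\equiv\{x\in\mathbb R^d\colon z_i(x)\le0,\ i=1,\dots,k\},\qquad \mathcal S\equiv\bigcup_{z\in\mathcal Z}\mathcal M(z).$$
A set $\mathcal T\subseteq\mathcal Z$ is *complete* if $\bigcup_{z\in\mathcal T}\mathcal M(z)=\mathcal S$.

Since the rows vary independently,
$$\mathcal S=\mathbb R^d\setminus\bigcup_{i=1}^k\mathcal P_i,\qquad\text{where }\ \mathcal P_i\equiv\{x\colon f(x)>0\ \ \forall f\in F_i\}. \tag{2.1}$$
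Any $k$ open convex polyhedra arise in this way.

**Lemma 1.** *Every non-empty convex set $\mathcal C\subseteq\mathcal S$ is contained in some $\mathcal M(z)$. Hence the least size of a complete set is the least number of convex sets with union $\mathcal S$.*

*Proof.* Fix $i$. The convex set $\{(f(x))_{f\in F_i}\colon x\in\mathcal C\}$ misses the open positive orthant. Separating these two sets, we obtain weights $y_f\ge0$ with sum $1$ such that $z_i\equiv\sum_f y_ff$ is non-positive on $\mathcal C$. □

We use two known theorems.

**Theorem 1** (Kovalev [14]; see also [5]). *The complement of a union of $t$ closed convex sets in $\mathbb R^d$ has at most $\sum_{j=0}^d\binom tj$ components.*

The *face ring* $\mathbb R[\mathcal K]$ of a simplicial complex $\mathcal K$ is the polynomial ring on its vertices modulo the monomials whose supports are not faces. A subscript denotes the homogeneous part of that degree.

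**Theorem 2** (Stanley [18]). *Let $\mathcal K$ be the boundary complex of a simplicial $d$-polytope. There are linear forms $\theta_1,\dots,\theta_d,\omega$ such that, in $A=\mathbb R[\mathcal K]/(\theta_1,\dots,\theta_d)$, multiplication by $\omega^{2q-d}$ maps $A_{d-q}$ bijectively onto $A_q$ whenever $d/2\le q\le d$.*

Theorem 2 is needed only for odd $d$.

To avoid unbounded sets, we add an open simplex $\mathcal P_0=\{x\colon f(x)>0\ \forall f\in F_0\}$, where $n_0\equiv|F_0|=d+1$.

**Definition 2.** The data are in *general position* if any $d$ functions of $F_0\cup\dots\cup F_k$ have exactly one common zero, and no $d+1$ of them have a common zero.

In general position, $\operatorname{cl}\mathcal P_i=\{x\colon f(x)\ge0\ \forall f\in F_i\}$, because the functions vanishing at any one point have independent gradients.

Section 3 introduces a rule for choosing scenarios and the subdivision of space that it induces. Section 4 bounds the size of this subdivision. Section 5 deduces the triangulation theorem, and Section 6 the bound on complete sets. Lower bounds are given in Section 7 and applications in Sections 8 and 9.

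## 3. Stability sets

In Sections 3 and 4 the data are in general position. Fix a linear order $\prec$ on each of $F_0,\dots,F_k$. Our rule takes, in each row, the first vertex whose inequality the given point satisfies strictly.

Formally, let $g_i(x)$ be the first $f\in F_i$ with $f(x)<0$. If there is none, put $g_i(x)=\infty$, which follows all elements of $F_i$. Let
$$T_i(x)\equiv\{f\in F_i\colon f(x)=0,\ f\prec g_i(x)\}.$$
Thus $f\in T_i(x)$ if and only if $x$ lies in the closed convex set
$$\mathcal W_f\equiv\{x\colon f(x)=0,\ f'(x)\ge0\text{ for all }f'\in F_i\text{ with }f'\prec f\},$$
which we call the *wall* of $f$.

**Definition 3.** A *stability set* is a maximal set of points on which $g_i$ and $T_i$ are constant for all $i=0,\dots,k$. A *node* is a point that forms a stability set by itself. A node $w$ is *double* if $|T_i(w)|\ge2$ for some $i$.

Unlike the stability sets of [10], these lie in the space of variables. For one row they describe the caps cut off when the inequalities of $\mathcal P_i$ are inserted one at a time. Such caps are familiar from hierarchical and incremental constructions [6], [9]. Here the caps of all rows are overlaid. Kaplan, Ramos and Sharir [12] analyse a different overlay arising from a single random order.

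Call an open ball centred at $y$ *small* if every function of $F_0\cup\dots\cup F_k$ that is non-zero at $y$ has constant sign on it.

**Lemma 2.**

(1) *Every stability set is convex and relatively open, and its closure is a union of stability sets. If it is bounded, its closure contains a node.*

(2) *A point $w$ is a node if and only if $\sum_i|T_i(w)|=d$.*

(3) *Let $\mathcal B$ be a small ball centred at $y$. At most $3^d$ stability sets meet $\mathcal B$, and each has $y$ in its closure. Moreover, $T_i(x)\subseteq T_i(y)$ for all $x\in\mathcal B$ and all $i$.*

*Proof.* A stability set $\mathcal A$ with data $(g_i,T_i)$ is described by the conditions, for all $i$,
$$f=0\ \ (f\in T_i),\qquad f>0\ \ (f\prec g_i,\ f\notin T_i),\qquad g_i<0\ \ (\text{if }g_i\ne\infty).$$
So it is convex, relatively open and of dimension $d-\sum_i|T_i|$. This gives (2).

The closure of $\mathcal A$ is obtained by making the inequalities weak. If $y\in\operatorname{cl}\mathcal A$, then $g_i(y)\succeq g_i$. Every point of the stability set of $y$ therefore has the same signs as $y$ on all $f\preceq g_i$, and belongs to $\operatorname{cl}\mathcal A$. If $\mathcal A$ is bounded, take an extreme point of $\operatorname{cl}\mathcal A$. Its stability set is relatively open and contained in $\operatorname{cl}\mathcal A$, so it is a single point. This proves (1).

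At most $d$ functions change sign on $\mathcal B$, which gives the bound $3^d$. For $x\in\mathcal B\setminus\{y\}$, all signs are constant on $[x,y]\setminus\{y\}$, so the stability set of $x$ has $y$ in its closure. The last assertion follows because walls are closed unions of stability sets. □

## 4. The number of nodes

We show that random orders produce few nodes. The main ingredient is an upper bound theorem for a polyhedron whose inequalities are divided into groups. For odd $d$ we first need the following known consequence of Theorem 2 (cf. Kalai [11]).

**Lemma 3.** *Let $\mathcal K'$ be a subcomplex of the boundary complex $\mathcal K$ of a simplicial $d$-polytope, and let $d/2<q\le d$. The number of $q$-element faces of $\mathcal K'$ is at most $(d+1)2^d$ times the number of its faces with fewer than $q$ elements.*

*Proof.* By Theorem 2, every element of $\mathbb R[\mathcal K]_q$ is a combination of $\theta_1,\dots,\theta_d,\omega$ with coefficients in $\mathbb R[\mathcal K]_{q-1}$. The same holds in the quotient $\mathbb R[\mathcal K']$. Hence
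$$\dim\mathbb R[\mathcal K']_q\le(d+1)\dim\mathbb R[\mathcal K']_{q-1}.$$
The left side is at least the number of $q$-element faces. A monomial of degree $q-1$ is supported on fewer than $q$ elements, and each face supports at most $2^d$ such monomials. □

A *type* is a vector $c=(c_0,\dots,c_k)$ of non-negative integers with sum $d$. Its support is $I(c)\equiv\{i\colon c_i>0\}$. A point has type $c$ if exactly $c_i$ functions of $F_i$ vanish there, for every $i$. Products in this section run over $i\in I(c)$.

**Lemma 4.** *Let $c$ be a type, and let $R_i\subseteq F_i$ have size $s_i\ge1$ for $i\in I(c)$. The number of vertices of type $c$ of the polyhedron*
$$\mathcal Q\equiv\{x\colon f(x)\ge0\ \ \forall f\in R_i,\ i\in I(c)\}$$
*is at most $2^d\prod s_i^{c_i/2}$. If $d$ is odd, it is also*
$$O\Bigl(\sum_{j\in I(c)}s_j^{-1/2}\prod s_i^{c_i/2}\Bigr).$$

*Proof.* We adapt the argument of Seidel [17], which is also used in [2], but we keep both halves of it.

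Choose a linear function $h$ whose gradient is not spanned by the gradients of any $d-1$ of our functions. Let $w$ be a vertex of $\mathcal Q$, and let $B$ be the set of the $d$ functions vanishing at $w$. Then
$$h-h(w)=\sum_{f\in B}\alpha_ff,\qquad\alpha_f\ne0.$$
Split $B$ into $B^+$ and $B^-$ by the signs of the $\alpha_f$. On the face of $\mathcal Q$ where the functions of $B^-$ vanish, $w$ is the unique minimizer of $h$. On the face where those of $B^+$ vanish, it is the unique maximizer. Thus each of $B^+$ and $B^-$ determines $w$.

For a vertex of type $c$ put $u_i\equiv|B^+\cap R_i|$. There are at most $2^d$ possible vectors $u$. The number $N_u$ of vertices with a given $u$ satisfies
$$N_u\le\prod s_i^{u_i}\qquad\text{and}\qquad N_u\le\prod s_i^{c_i-u_i}. \tag{4.1}$$
The geometric mean of these bounds gives the first assertion.

Let $d$ be odd and $N_u>0$. By symmetry assume $q\equiv\sum u_i>d/2$. Intersect $\mathcal Q$ with a large generic simplex whose interior contains its vertices. We obtain a simple $d$-polytope, and our $N_u$ sets $B^+$ are distinct faces of the boundary complex of its polar. Apply Lemma 3 to the subcomplex they generate.

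A proper subset of $B^+$ omits an element of some $R_j$, so there are $O\bigl(\sum_js_j^{-1}\prod s_i^{u_i}\bigr)$ such subsets altogether. Hence
$$N_u=O\Bigl(\sum_{j\in I(c)}s_j^{-1}\prod s_i^{u_i}\Bigr).$$
The geometric mean of this bound and the second bound in (4.1) completes the proof. □

**Theorem 3** (Number of nodes). *Let the data be in general position, and order the sets $F_i$ independently and uniformly at random. The expected number of nodes is $O(\Phi)$. The expected number of double nodes is $O(\Phi/k)$.*

*Proof.* We use random sampling in the manner of Clarkson and Shor [9]. Let $w$ be a point of type $c$, and let $\ell_i$ functions of $F_i$ be negative at $w$. By Lemma 2(2), $w$ is a node exactly when, for each $i\in I(c)$, the $c_i$ vanishing functions precede the $\ell_i$ negative ones. This has probability
$$\prod\binom{c_i+\ell_i}{c_i}^{-1}=\prod c_i\int_0^1p_i^{c_i}(1-p_i)^{\ell_i}\,\frac{dp_i}{p_i}.$$

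For $i\in I(c)$, form $R_i$ by taking each element of $F_i$ independently with probability $p_i$. Then $\prod p_i^{c_i}(1-p_i)^{\ell_i}$ is the probability that $w$ is a vertex of the polyhedron $\mathcal Q$ of Lemma 4. Let $v_c(p)$ be the expected number of vertices of $\mathcal Q$ of type $c$, and let $E_c$ be the expected number of nodes of type $c$. Summing over $w$, we get
$$E_c=\Bigl(\prod c_i\Bigr)\int_{[0,1]^{I(c)}}v_c(p)\prod\frac{dp_i}{p_i}.$$

There is no vertex of type $c$ if some $R_i$ is empty. For $1\le s\le n_i$ we have
$$\int_0^1\Pr(|R_i|=s)\,\frac{dp_i}{p_i}=\binom{n_i}s\int_0^1p^{s-1}(1-p)^{n_i-s}\,dp=\frac1s .$$
Therefore, if $\beta(s)$ is either bound of Lemma 4,
$$E_c=O\Bigl(\sum_{1\le s_i\le n_i}\frac{\beta(s)}{\prod s_i}\Bigr).$$
The sum $\sum_{s=1}^{n_i}s^{\gamma-1}$ is at most $2n_i^\gamma$ for $\gamma\in\{\frac12,1,\frac32,\dots\}$, and at most $1+\ln n_i$ for $\gamma=0$. We will also use
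$$\sigma\equiv\sum_{i=0}^k\sqrt{n_i}=O(\sqrt{kn}),\qquad \tau\equiv\sum_{i=0}^k(1+\ln n_i)=O\bigl(k(1+\ln(n/k))\bigr),$$
where both estimates follow from concavity.

Let $d$ be even. Then $E_c=O(\prod n_i^{c_i/2})$. The sum over all types is $O(\sigma^d)=O(\Phi)$. The type of a double node has the form $2e_i+c'$, so the sum over these types is $O(n\sigma^{d-2})=O(\Phi/k)$.

Let $d$ be odd. Then
$$E_c=O\Bigl(\sum_{j\in I(c)}\eta_{c,j}\prod n_i^{(c-e_j)_i/2}\Bigr),$$
where $\eta_{c,j}=1+\ln n_j$ if $c_j=1$, and $\eta_{c,j}=1$ otherwise. The sum over all pairs $(c,j)$ is $O(\tau\sigma^{d-1})=O(\Phi)$.

For double nodes, the pairs in which $c-e_j$ still has an entry at least $2$ contribute $O(\tau n\sigma^{d-3})$. In the remaining pairs $c_j=2$, so $\eta_{c,j}=1$ and $j$ lies in the support of $c-e_j$. They contribute $O(\sigma^{d-1})$. Both quantities are $O(\Phi/k)$. □

## 5. Triangulations and vertex scenarios

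**Theorem 4** (Triangulation of the arrangement). *In general position, $\operatorname{cl}\mathcal P_0$ has a triangulation with $O(\Phi)$ simplices in which each set $\operatorname{cl}\mathcal P_i\cap\operatorname{cl}\mathcal P_0$ is a subcomplex.*

*Proof.* By Theorem 3, choose orders with $O(\Phi)$ nodes. Each set $\operatorname{cl}\mathcal P_i=\{x\colon g_i(x)=\infty\}$ is a union of stability sets.

Choose a point in every stability set contained in $\operatorname{cl}\mathcal P_0$, and treat these sets in order of increasing dimension. By Lemma 2(1), the relative boundary of the current set is a union of stability sets of lower dimension, so it is already triangulated. Join this triangulation to the chosen point.

The resulting simplices correspond to chains of stability sets, each contained in the closure of the next. The closures of all members of a chain contain a common node. By Lemma 2(3), each node serves only $O(1)$ chains. □

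The same triangulation serves for every set obtained from the polyhedra by unions, intersections and complements, after taking its closure. The next example shows that the bound is optimal up to $L$ (cf. [2]).

**Example 1.** Let $k\ge2d$, $q\equiv\lfloor k/d\rfloor$ and $m\ge3$. Inscribe $q$ different regular $m$-gons in a circle. Their boundaries cross in $q(q-1)m$ points. These are distinct, because all edges are tangent to a second circle.

Take the cylinders over these polygons in each of $\lfloor d/2\rfloor$ pairwise orthogonal coordinate planes. If $d$ is odd, add $q$ parallel half-spaces in the remaining coordinate. There are $\Omega(k^dm^{\lfloor d/2\rfloor})$ points where the boundaries of $d$ polyhedra meet transversally, and they survive a small perturbation into general position. Choose $\mathcal P_0$ to contain them. In a triangulation as in Theorem 4, each is an isolated point of an intersection of subcomplexes, and hence a vertex. For $m=\lfloor n/k\rfloor$ this gives $\Omega(\Phi/L)$ simplices.

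We return to arbitrary data. The following list of scenarios is complete for all subsystems of rows simultaneously.

**Theorem 5** (Vertex scenarios). *There is a set $\mathcal T$ of $O(\Phi)$ vertex scenarios such that every $x\in\mathbb R^d$ admits $z\in\mathcal T$ with*
$$z_i(x)\le0\quad\text{for every $i$ satisfying}\quad\min_{f\in F_i}f(x)\le0 .$$
*The same holds, with another set $\mathcal T$, if both inequalities are strict.*

*Proof.* Let $X$ be a finite set containing one point for each sign vector of the $n$ functions. It suffices to treat $x\in X$.

In the weak case subtract a small positive constant from every function, and in the strict case add one. No modified function vanishes on $X$. It is negative at $x\in X$ exactly when the original function satisfies the required inequality there. Perturb further into general position, keeping these signs, with $X\subset\mathcal P_0$.

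By Theorem 3 and Lemma 2, suitable orders give $O(\Phi)$ stability sets in $\mathcal P_0$. To each assign the scenario whose $i$th row is the unperturbed version of $g_i$, or any vertex if $g_i=\infty$. These scenarios form $\mathcal T$. □

## 6. Complete sets of scenarios

To cover $\mathcal S$ alone, we can discard most parts of the walls and save a factor $k$. We cut only where a part of a wall touches another wall of the same row. Cutting at reflex faces and counting their pieces goes back to Chazelle [7] and Aronov and Sharir [3]. Here the number of pieces is controlled by the double nodes.

We need a variant of the classical theorem of Tietze and Nakajima on local convexity.

**Lemma 5.** *Let $\mathcal G\subseteq\mathbb R^d$ be open. Suppose that every point of $\mathbb R^d$ is the centre of an open ball $\mathcal B$ such that all components of $\mathcal B\cap\mathcal G$ are convex. Then all components of $\mathcal G$ are convex.*

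*Proof.* Two points of a component are joined by a polygonal path. So it suffices to show that $[a,b]\cup[b,b']\subset\mathcal G$ implies $[a,b']\subset\mathcal G$. We may assume that $a,b,b'$ are not collinear.

Suppose the implication fails. Let $b''$ be the point of $[b,b']$ nearest to $b$ with $[a,b'']\not\subset\mathcal G$. Let $y$ be the point of $[a,b'']\setminus\mathcal G$ nearest to $a$. Both exist because $\mathcal G$ is open, and $y\ne a,b''$. The set
$$\mathcal D\equiv\operatorname{conv}\{a,b,b''\}\setminus[y,b'']$$
is convex and contained in $\mathcal G$.

Take the ball $\mathcal B$ centred at $y$. Then $\mathcal D\cap\mathcal B$ lies in one component $\mathcal C$ of $\mathcal B\cap\mathcal G$, which is open and convex. The point $y$ lies strictly between a point of $\mathcal C$ and a point of $\operatorname{cl}\mathcal C$ on $[a,b'']$. Hence $y\in\mathcal C$, a contradiction. □

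**Proposition 1** (Convex partition). *In general position, the set*
$$\mathcal G_0\equiv\mathcal P_0\setminus\bigcup_{i=1}^k\operatorname{cl}\mathcal P_i$$
*contains $O(k^d+\Phi/k)$ disjoint open convex sets whose closures cover it.*

*Proof.* By Theorem 3, choose orders with $O(\Phi/k)$ double nodes. List the functions of $F_1\cup\dots\cup F_k$ as $f_1,\dots,f_n$.

We define $\mathcal G_0\supseteq\mathcal G_1\supseteq\dots\supseteq\mathcal G_n$. Suppose $f_t\in F_i$, and call the components of $\mathcal W_{f_t}\cap\mathcal G_{t-1}$ *patches*. To obtain $\mathcal G_t$, remove from $\mathcal G_{t-1}$ every patch whose closure contains a point $y$ with $|T_i(y)|\ge2$.

The set $\mathcal G_0$ and the walls are unions of stability sets, and stability sets are connected. By induction, all patches and all sets $\mathcal G_t$ are unions of stability sets. The finitely many patches of step $t$ are relatively closed in $\mathcal G_{t-1}$, so $\mathcal G_t$ is open. Also, $\mathcal G_n$ is dense in $\mathcal G_0$. We show that its components are the required sets.

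(1) *The number of components.* By Theorem 1, $\mathcal G_0$ has $O(k^d)$ components.

Removing one patch $\mathcal A$ adds at most one component. To see this, let $\mathcal H$ be the current component containing $\mathcal A$, and surround each point of $\mathcal A$ by an open ball in $\mathcal H$ centred at that point. The hyperplane of the wall splits each ball into two open halves. Since $\mathcal A$ is connected, the halves on either side have a connected union. Every component of $\mathcal H\setminus\mathcal A$ has a boundary point in $\mathcal A$, so it meets one of these two unions. Thus there are at most two such components.

Now let $\mathcal A$ be a removed patch, and take $y\in\operatorname{cl}\mathcal A$ with $|T_i(y)|\ge2$. By Lemma 2(1), $\operatorname{cl}\mathcal A$ contains the stability set of $y$ and a node $w$ in its closure. Walls are closed, so $w$ is double. The removed patches are pairwise disjoint unions of stability sets. By Lemma 2(3), at most $3^d$ of them have $w$ in their closure. Hence $O(\Phi/k)$ patches are removed.

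(2) *Convexity.* We verify the hypothesis of Lemma 5 for $\mathcal G_n$. Let $\mathcal B$ be a small ball centred at an arbitrary point $y$. Put
$$J\equiv\{i\ge1\colon|T_i(y)|\ge2\},\qquad \mathcal B'\equiv\mathcal B\setminus\bigcup_{i\in J}\bigcup_{f\in F_i}\mathcal W_f .$$
By Lemma 2(3), a patch meeting $\mathcal B$ has $y$ in its closure. If its row belongs to $J$, it is removed. Consequently,
$$\mathcal B\cap\mathcal G_n=\mathcal B'\cap\mathcal G_n .$$
We prove by induction on $t$ that $\mathcal B'\cap\mathcal G_t$ has convex components.

For $t=0$, this set is the intersection of $\mathcal B\cap\mathcal P_0$ with one set for each row $i\ge1$.

- If $i\in J$, the set is the complement of $\operatorname{cl}\mathcal P_i$ and of the walls of row $i$. It is the disjoint union, over $g\in F_i$, of the open convex sets $\{g<0,\ f>0\text{ for all }f\prec g\}$.
- If $i\notin J$, the set is $\mathcal B\setminus\operatorname{cl}\mathcal P_i$. It equals $\mathcal B$ if some function of $F_i$ is negative at $y$. Otherwise at most one function of $F_i$ vanishes at $y$, and the set is empty or a half-ball.

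So $\mathcal B'\cap\mathcal G_0$ is a disjoint union of open convex sets.

At step $t$ nothing changes in $\mathcal B'$ unless $\mathcal W_{f_t}$ meets it. In that case the row $i$ of $f_t$ is not in $J$, and Lemma 2(3) gives $T_i(y)=\{f_t\}$. All functions preceding $f_t$ in $F_i$ are then positive at $y$. Thus, inside $\mathcal B$, the wall coincides with the hyperplane $\{f_t=0\}$.

A component of $\mathcal B'\cap\mathcal G_{t-1}$ meets this hyperplane in a convex set, which, if non-empty, lies in a single patch. The component therefore either stays intact or is cut into two convex parts. This completes the induction, and Lemma 5 applies. □

**Theorem 6** (Size of a complete set). *For arbitrary polytopes $\mathcal Z_1,\dots,\mathcal Z_k$ with $n$ vertices in total, there is a complete set of*
$$O\bigl(k^d+k^{\lceil d/2\rceil-1}n^{\lfloor d/2\rfloor}L\bigr)$$
*scenarios. Equivalently, the complement of a union of $k$ open convex polyhedra, given by $n$ inequalities in total, is a union of that many closed convex polyhedra.*

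*Proof.* Let $K$ be an integer upper bound from Proposition 1, depending only on $d$, $k$ and $n$.

First take a finite set $X\subseteq\mathcal S$ and $\delta>0$. Subtract $\delta$ from every function. Then perturb the coefficients by less than $\delta$ into general position, keeping all negative values on $X$ negative, with $X\subset\mathcal P_0$. For these data $X\subset\mathcal G_0$, and $\operatorname{cl}\mathcal G_0$ lies in the perturbed set $\mathcal S$. By Proposition 1 and Lemma 1, some $K$ scenarios of the perturbed data cover $X$.

Let $\delta\to0$ along a sequence on which these scenarios converge and the assignment of points of $X$ to them is constant. The limits are $K$ scenarios in $\mathcal Z$ that cover $X$.

For each $x\in\mathcal S$, the $K$-tuples of scenarios covering $x$ form a closed subset of the compact set $\mathcal Z^K$. We have shown that any finitely many of these subsets intersect. Hence all of them do. □

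The scenarios in Theorem 6 need not be vertex scenarios.

## 7. Lower bounds

Let $\kappa_d(k,m)$ be the maximum, over all data with $n_1,\dots,n_k\le m$, of the least size of a complete set.

Call a finite set $X$ *blocked* by a family of open convex polyhedra if no point of $X$ lies in any of them, but every segment joining two distinct points of $X$ meets one. By (2.1), the corresponding data need at least $|X|$ scenarios.

Fix $q\ge1$ and $m\ge4$, and put $p\equiv\lfloor m/2\rfloor$. Every polyhedron in the next three examples has at most $m$ facets.

**Example 2.** In $\mathbb R$, the $q$ points $1,\dots,q$ are blocked by the $q-1$ intervals $(t,t+1)$.

**Example 3.** We block $pq$ points in $\mathbb R^2$ by $q$ polyhedra. Let
$$\psi(\xi)\equiv\max_{s=1,\dots,p}(2s\xi-s^2),\qquad b_{s,l}\equiv s+\frac l{3q}\quad(1\le s\le p,\ 1\le l\le q).$$
Let $\mathcal Q_l$ be the convex hull of the upward vertical rays starting at the points $(b_{s,l},\psi(b_{s,l}))$, $s=1,\dots,p$. It has at most $p+1\le m$ edges. The starting points lie in the relative interiors of different linear pieces of the convex function $\psi$. Hence they are the only points of $\mathcal Q_l$ on the graph of $\psi$.

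Let $A$ consist of the $pq$ numbers $b_{s,l}-1/(6q)$. No point $(a,\psi(a))$ with $a\in A$ belongs to any $\mathcal Q_l$. Between any two elements of $A$ lies some $b_{s,l}$. By convexity of $\psi$, the segment joining the two corresponding points meets the ray at $b_{s,l}$.

Move the edges of each $\mathcal Q_l$ slightly outwards and take the interior $\mathcal Q_l'$. These $q$ polyhedra block our $pq$ points.

**Example 4.** We block $p^2q^3$ points in $\mathbb R^4$ by at most $3q$ polyhedra. Put
$$x(a,t)\equiv(a,\psi(a)-\delta t),\qquad a\in A,\ |t|\le q .$$
For small $\delta>0$, these points lie outside all $\mathcal Q_l'$, and $[x(a,t),x(a',t')]$ meets some $\mathcal Q_l'$ whenever $a\ne a'$.

The function $\rho(\xi,\zeta)\equiv\psi(\xi)-\zeta$ is a maximum of $p$ affine functions, and $\rho(x(a,t))=\delta t$. Consider the points
$$\bigl(x(a,t),\,x(a',-t)\bigr),\qquad a,a'\in A,\ t\in\{1,\dots,q\}. \tag{7.1}$$
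Take the polyhedra $\mathcal Q_l'\times\mathbb R^2$ and $\mathbb R^2\times\mathcal Q_l'$, together with
$$\mathcal R_u\equiv\{(x,x')\colon\rho(x)<\delta(u+1),\ \rho(x')<-\delta u\},\qquad u=1,\dots,q-1 .$$
Each $\mathcal R_u$ has at most $2p\le m$ facets. For real $t$, it contains $(x(a,t),x(a',-t))$ exactly when $u<t<u+1$. So no point (7.1) lies in any of these polyhedra. Two such points with different pairs $(a,a')$ are blocked by a cylinder over some $\mathcal Q_l'$. Two with the same pair are blocked by some $\mathcal R_u$.

**Theorem 7** (Lower bound). *For $k\ge d$, $m\ge4$ and $0\le j\le\lfloor d/2\rfloor$,*
$$\kappa_d(k,m)\ge\lfloor k/d\rfloor^{\,d-\lceil j/2\rceil}\lfloor m/2\rfloor^{\,j}.$$
*In particular, in this range of $k$ and $m$,*
$$\kappa_2(k,m)=\Theta(k^2+km),\qquad\kappa_4(k,m)=\Theta(k^4+k^3m^2),$$
*and for $d=3,5$ the number $\kappa_d(k,m)$ lies between $\Omega(k^d+k^{d-1}m^{\lfloor d/2\rfloor})$ and $O(k^d+k^{d-1}m^{\lfloor d/2\rfloor}\ln m)$.*

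*Proof.* A Cartesian product of blocked sets is blocked by the cylinders over the polyhedra of its factors.

Put $q\equiv\lfloor k/d\rfloor$ and write $j=2a+b$ with $b\in\{0,1\}$. Multiply $a$ copies of Example 4, $b$ copies of Example 3 and $d-2j$ copies of Example 2. The dimension is $d$, and at most $dq\le k$ polyhedra are used. Any remaining rows are taken identically zero. The number of points is
$$(p^2q^3)^a(pq)^bq^{d-2j}=p^jq^{d-\lceil j/2\rceil}.$$
The remaining assertions follow from the cases $j=0$ and $j=\lfloor d/2\rfloor$, together with Theorem 6. □

For every $d$ and fixed $k\ge d$, Theorems 6 and 7 show that the exponent of $m$ is exactly $\lfloor d/2\rfloor$. Two questions remain open. For $d\ge6$, the power of $k$ multiplying $m^{\lfloor d/2\rfloor}$ lies between $d-\lceil\lfloor d/2\rfloor/2\rceil$ and $d-1$. For odd $d$, we do not know whether the logarithm can be removed.

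## 8. A permanent separating hyperplane

Let $\mathcal M_2\subset\mathbb R^d$ be a convex polyhedral set with non-empty interior. A non-empty set $\mathcal M(z)$ can be separated from $\mathcal M_2$ by a hyperplane exactly when
$$\mathcal M(z)\cap\operatorname{int}\mathcal M_2=\emptyset. \tag{8.1}$$
Unlike [10], we do not require $\mathcal M(z)$ to have full dimension. As in [10], a hyperplane is *permanent* if one of its closed half-spaces contains $\mathcal M_2$ and the other contains every $\mathcal M(z)$.

**Proposition 2.** *A finite set $\mathcal T\subseteq\mathcal Z$ is complete if and only if, for every such $\mathcal M_2$, the validity of (8.1) on $\mathcal T$ implies its validity on $\mathcal Z$. If $\mathcal T$ is complete, it also suffices to test the scenarios of $\mathcal T$ in the definition of a permanent hyperplane.*

*Proof.* Both tests depend only on the union of the sets $\mathcal M(z)$, so a complete set suffices. If $\mathcal T$ is not complete, some $x\in\mathcal S$ lies outside the closed set $\bigcup_{z\in\mathcal T}\mathcal M(z)$. A sufficiently small cube $\mathcal M_2$ centred at $x$ satisfies (8.1) on $\mathcal T$ but not on $\mathcal Z$. □

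Thus Theorems 6 and 7 bound the length of the shortest list of scenarios that decides separability from every second polyhedron.

## 9. Application in multiobjective linear programming

Consider the problem $\max\{Cx\colon x\in\mathcal X\}$ with $\mathcal X\subseteq\mathbb R^{d+1}$. Let the $k$ rows of $C$ vary independently in polytopes with $n$ vertices in total. A point $x_0\in\mathcal X$ is *weakly efficient* for $C$ if no $x\in\mathcal X$ satisfies $Cx>Cx_0$ in every component.

**Proposition 3.** *There is a list of $O(\Phi)$ admissible matrices, independent of $\mathcal X$ and $x_0$, such that $x_0$ is weakly efficient for all admissible matrices if and only if it is weakly efficient for those in the list.*

*Proof.* On each of the $2(d+1)$ hyperplanes $\{y\colon y_j=\pm1\}$, the rows $c$ define affine functions $-c^Ty$ of $d$ variables. Apply the strict version of Theorem 5 on each hyperplane, and join the resulting lists.

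Suppose that $C(x-x_0)>0$ for some admissible $C$ and some $x\in\mathcal X$. A positive multiple $y$ of $x-x_0$ lies on one of these hyperplanes. Each row polytope has a vertex $c$ with $c^Ty>0$, so a listed matrix $C'$ satisfies $C'y>0$. Hence $x_0$ is not weakly efficient for $C'$. The converse is immediate. □
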